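# Audited Exploration: Optimal Data-Dependent Regret for Adversarial Linear Bandits on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a linear bandit learner on the $d$-dimensional Euclidean ball can adapt to two measures of easy data. Adaptation to the quadratic variation $Q_T$ is free. We give an algorithm with regret $\widetilde O(d+\sqrt{dQ_T})$, with high probability against adaptive adversaries, which does not know $Q_T$ and uses $O(d)$ time per round. Adversarial offsets $c_t$ in the feedback add $d(\sum_tc_t^2)^{1/2}$, and all three terms are necessary. Adaptation to the cancellation slack $\Delta_T$ has a price: the Pareto-optimal guarantees are $Z+\sqrt{d\Delta_T}+\min\{\Delta_T/Z,T/Z^2\}$ for $Z\ge d$. In particular, the best regret on aligned losses that is compatible with a worst-case rate of $\widetilde O(\sqrt{dT})$ is $\widetilde\Theta(d+(T/d)^{1/4})$. This answers the main open question of Mayo [2026a], and we also close the gap between the exponents $1/4$ and $1/3$ left there. The algorithm learns from rare, large perturbations and audits the resulting estimates with frequent, small ones.

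## 1 Introduction

In the linear bandit game on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, a learner plays actions $a_t\in\mathbb B$ against hidden losses $\theta_t\in\mathbb B$. It sees one number per round, $Y_t=\langle a_t,\theta_t\rangle+c_t$. The usual game has *exact feedback*, $c_t=0$. We also allow adversarial offsets $c_t\in[-1,1]$, which model affine losses and observation noise. The realised regret is
$$\mathrm{Reg}_n=\sum_{t\le n}\langle a_t,\theta_t\rangle-\min_{u\in\mathbb B}\sum_{t\le n}\langle u,\theta_t\rangle .$$

For exact feedback, Bubeck et al. [2012] proved an expected rate of $\widetilde O(\sqrt{dT})$. Mayo [2026a] recently obtained this rate with high probability against adaptive adversaries. With full information, the horizon can be replaced by either the *quadratic variation* [Hazan and Kale, 2010] or the *cancellation slack* [Mayo, 2026b]:
$$Q_n=\min_{m\in\mathbb R^d}\sum_{t\le n}\|\theta_t-m\|^2,\qquad \Delta_n=\sum_{t\le n}\|\theta_t\|-\Big\|\sum_{t\le n}\theta_t\Big\|.$$
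The first vanishes on constant losses. The second vanishes on *aligned* losses, those lying on one ray. Earlier bandit bounds in these quantities carry either an extra factor $\sqrt d$ or an additive power of $T$ (Table 1). Put $N_n=\sum_{t\le n}c_t^2$.

**Theorem 1 (Data-dependent regret).** *Let $2\le d\le T$, $\delta\in(0,1)$ and $L=\log(8T/\delta)$. Run Algorithm 1 with its default tuning against any adaptive adversary. With probability at least $1-\delta$, for all $n\le T$,*
$$\mathrm{Reg}_n\le CL\Big(dL+d\sqrt{N_n}+\min\Big\{\sqrt{dQ_n},\ \sqrt{d\Delta_n}+(LT/d)^{1/3}\Big\}\Big),$$
*where $C$ is an absolute constant.*

The rate $d+\sqrt{dQ_T}+d\sqrt{N_T}$, capped at $T$, is minimax up to logarithms. This remains true in expectation against an oblivious adversary, with $Q_T$ and $N_T$ known in advance (Proposition 8). Since $Q_T\le T$, the theorem contains the high-probability $\widetilde O(\sqrt{dT})$ rate for exact feedback.

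**Approach.** A learner that spends regret $\beta$ on exploration can afford roughly $\beta$ *probes*, meaning actions far from its leader. Probes give the $\sqrt d$ dimension dependence. However, they can miss $T/\beta$ unusual rounds entirely, and then nothing tells the learner to explore more. We show that the missed losses cost $\widetilde O(V/\beta)$, with no factor of $d$, where $V$ is a local second moment of the losses.

The same budget also pays for a small perturbation, a *dither*, on every remaining round. Estimates from dithers are too noisy to learn from, by a factor $\sqrt d$. We use them only to audit the probes, and restart when the two disagree. This caps the cost of the missed losses at $\widetilde O(d\beta)$. Neither bound suffices alone, but at every scale $\beta$,
$$\min\{V/\beta,\ d\beta\}\le\sqrt{dV}.$$

**The price of adapting to cancellation.** For a learner with exact feedback and horizon $T$, let $\mathcal R(\Delta)$ be the supremum of $\mathbb E\,\mathrm{Reg}_T$ over deterministic sequences with $\Delta_T\le\Delta$. We identify the achievable functions $\mathcal R$ up to logarithms. Define
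$$\Phi_Z(\Delta)=Z+\sqrt{d\Delta}+\min\{\Delta/Z,\ T/Z^2\}.$$

**Theorem 2 (Pareto frontier).** *Let $2\le d\le T$ and assume exact feedback.*

*(a) For each $Z\ge d$, Algorithm 1 can be tuned so that, against any adaptive adversary, with probability at least $1-\delta$, $\mathrm{Reg}_n\le CL^2\Phi_Z(\Delta_n)$ for all $n\le T$.*

*(b) Every learner has $Z:=\mathcal R(0)\ge d/8$, and $\mathcal R(\Delta)\ge c\,\Phi_Z(\Delta)/\sqrt{\log T}$ for all $\Delta\in[0,T]$, where $c>0$ is absolute.*

Mayo [2026a, Section 6] asks whether worst-case optimality is compatible with fast rates on aligned losses, on which his algorithm has regret $\widetilde\Theta(T^{1/3})$. By Theorem 2, polylogarithmic regret is impossible, and the optimal rate is $\widetilde\Theta(d+(T/d)^{1/4})$.

**Outline.** Sections 2 and 3 define the game and the algorithm. Section 4 proves Theorem 1, and Section 5 proves Theorem 2 and derives consequences. Appendix A proves the supporting lemmas, and Appendix B proves the lower bounds.

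### 1.1 Related work

*Table 1. Rates on the ball with exact feedback, omitting logarithms.*

| Reference | Losses | Guarantee | Rate |
|---|---|---|---|
| Bubeck et al. [2012] | oblivious | expectation | $\sqrt{dT}$ |
| Hazan and Kale [2011]; Ito et al. [2020] | oblivious | expectation | $d\sqrt{Q_T}+\mathrm{poly}(d)$ |
| Ezer et al. [2026] | i.i.d., unknown covariance $\Sigma$ | high probability | $\sqrt{dT\operatorname{tr}\Sigma}+dT^{1/3}$ |
| Mayo [2026a, Theorem 1] | adaptive | high probability | $\sqrt{dT}$ |
| Mayo [2026a, Appendix F] | adaptive | high probability | $d+\sqrt{d\Delta_T}+(dT\Delta_T)^{1/4}+(dT)^{1/3}$ |
| **Theorem 1** | adaptive | high probability | $d+\min\{\sqrt{dQ_T},\sqrt{d\Delta_T}+(T/d)^{1/3}\}$ |

Our starting point is Mayo [2026a]. We take from it the exploration metric, the state contractions and their cover, a vector concentration inequality, and the masking idea in its lower bound. That paper builds on the radial barrier of Bubeck et al. [2012] and the bias arguments of Abernethy and Rakhlin [2009], Lee et al. [2020] and Zimmert and Lattimore [2022]. The new ingredients here are the dimension-free bound on missed losses and the audit. We also dispense with Mayo's cubic floor on the scale, which causes his $(dT)^{1/3}$ term.

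Dithers are the ellipsoidal perturbations of Abernethy et al. [2008]. Subtracting the previous observation from their feedback is the residual-feedback device of Zhang et al. [2022]. Bubeck et al. [2018] obtained the optimal variation rate in expectation for multi-armed bandits. For a fixed loss vector with noise variances $\sigma_t^2$, Zhao et al. [2023] obtain $\widetilde O(d+d(\sum_t\sigma_t^2)^{1/2})$. Lattimore [2015] studies Pareto frontiers for multi-armed bandits.

## 2 Problem setting

Let $\mathcal F_t$ contain the adversary's randomness and the learner's first $t$ draws. An *adaptive adversary* is any process $(\theta_t,c_t)\in\mathbb B\times[-1,1]$ whose round-$t$ value is $\mathcal F_{t-1}$-measurable, that is, *predictable*. Thus $|Y_t|\le2$. We set $Y_0=0$ and assume $2\le d\le T$.

**Notation.** We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $\|x\|_G^2=x^\top Gx$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Tildes hide factors polylogarithmic in the horizon and $1/\delta$. Note that $L>2$.

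## 3 Audited exploration

The algorithm has parameters $\beta_0\ge10^4dL$ and $\beta_*\ge0$. It runs in epochs $I_0,I_1,\dots$, and epoch $I_j$ has scale $\beta=\beta_j=2^j\beta_0$. An epoch is *audited* if $\beta<\beta_*$. The default tuning is
$$\beta_0=10^4dL,\qquad \beta_*=(LT/d)^{1/3}.$$

### 3.1 Sampling at two scales

Given a state $y_t\in\mathbb R^d$, let $e_t=y_t/\|y_t\|$, or a fixed unit vector if $y_t=0$. Put
$$p_t=\frac{\beta}{\beta+\|y_t\|},\qquad q_t=\frac{p_t}2,\qquad z_t=(1-p_t)e_t,\qquad G_t=I-(1-p_t)e_te_t^\top .$$
Draw $U_t$ uniformly from the unit sphere and set $v_t=G_t^{1/2}U_t$. Independently, the round is a probe with probability $q_t$, and a dither otherwise. The learner plays
$$a_t=v_t\quad\text{(probe)},\qquad a_t=\frac{z_t}{1-q_t}+\frac{\sqrt{p_t}}4v_t\quad\text{(dither)}.\tag{1}$$

### 3.2 Estimating losses and their bias

Let $\bar Y_t$ be $Y_t$ clipped to $[-\tau_t,\tau_t]$, where $\tau_t=\frac{\beta}{4d}\sqrt{p_t/L}$. The learner forms a loss estimate $\hat\theta_t$, an observed square $X_t$ and a discrepancy $D_t$:
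$$\begin{aligned}
\text{probe:}\quad&\hat\theta_t=\frac{\bar Y_t}{q_t}\big(dv_t-(1-q_t)e_t\big),&&X_t=\frac{16d^2\bar Y_t^2}{p_t},&&D_t=-\frac{d\bar Y_t}{q_t}v_t;\\
\text{dither:}\quad&\hat\theta_t=Y_te_t,&&X_t=p_tY_t^2,&&D_t=\frac{4d(Y_t-Y_{t-1})}{(1-q_t)\sqrt{p_t}}v_t.
\end{aligned}\tag{2}$$
Put $X_t'=d(Y_t-Y_{t-1})^2$ in audited epochs and $X_t'=0$ otherwise. The analysis also uses the unobserved clipping probability
$$\kappa_t=\mathbb P(|Y_t|>\tau_t\mid\mathcal F_{t-1},\ \text{round $t$ is a probe}).$$

**Lemma 3 (Moments).** *On every round:*

*(a) $a_t\in\mathbb B$, $\mathbb E_ta_t=z_t$ and $\operatorname{Var}_t\langle a_t,\theta_t\rangle\le\|\theta_t\|_{G_t}^2$.*

*(b) $X_t,X_t'\le\beta^2/L$ and $p_t\|\hat\theta_t\|^2\le X_t$. In audited epochs, $p_t\|D_t\|^2\le64d\max\{X_t,X_t'\}$.*

*(c) $p_t\kappa_t\beta^2/(2L)\le\mathbb E_tX_t\le10(d\|\theta_t\|_{G_t}^2+d^2c_t^2)$.*

*(d) There are predictable $\lambda_t,\mu_t$ with $0\le\lambda_t\le\min\{1,2\kappa_t\}$ and $|\mu_t|\le2\kappa_t$ such that*
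$$\theta_t-\mathbb E_t\hat\theta_t=\lambda_tG_t\theta_t-\mu_te_t,\qquad \mathbb E_tD_t=\lambda_tG_t\theta_t.$$

By (d), the discrepancy is an unbiased estimate of the main part of the clipping bias.

### 3.3 Choosing when to contract and restart

The learner maintains an affine *cover* $K(u)=\alpha-\langle b,u\rangle$, which dominates each comparator's scaled gap from the leader. Line 1 is the contraction rule of Mayo [2026a], with different constants and applied before sampling.

> **Algorithm 1 (Audited exploration).** Start each epoch with $S=0$ and $(\alpha,b)=(1,0)$. Sums over $s$ cover the current epoch up to round $t$. On round $t$:
>
> 1. Put $w=S/\beta$. If $\|b-w\|>\alpha-\|w\|$, *contract*: add $(\|w\|,w)$ to $(\alpha,b)$ and halve $S$.
> 2. Set $y_t=S$ and $K_t(u)=\alpha-\langle b,u\rangle$.
> 3. Play (1), compute (2), and set $S=y_t-\hat\theta_t$.
> 4. *Variance test.* End the epoch if $\sum_s(X_s+X_s')>2\beta^2$.
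> 5. *Audit.* Put $A_t(u)=\sum_s\langle z_s-u,D_s\rangle$. If the epoch is audited and $\max_{u\in\mathbb B}\{A_t(u)-\beta K_t(u)/8\}>4\cdot10^4dL\beta$, end the epoch.

For $n\in I_j$, we write $\sum'$ for a sum over $t\in I_j$ with $t\le n$. The variance test and Lemma 3(b) give, pathwise,
$$\textstyle\sum'(X_t+X_t')\le3\beta^2.\tag{3}$$

**Lemma 4 (Cover and contraction credit).** *Within an epoch, for every $u\in\mathbb B$:*

*(a) $K_t(u)$ is at least $1$ and is nondecreasing in $t$. Moreover,*
$$1-\langle u,z_t\rangle\le2p_tK_t(u),\qquad\|z_t-u\|^2\le4p_tK_t(u),\qquad|\langle z_t-u,e_t\rangle|\le2p_tK_t(u).$$

*(b) $\sum'\langle z_t-u,\hat\theta_t\rangle\le13L\beta-\frac12\beta K_n(u)$.*

### 3.4 Computation

The matrix $G_t^{1/2}$ is a rank-one modification of the identity. The audit maximises an affine function over $\mathbb B$, which takes one norm evaluation. Each round therefore needs $O(d)$ time and memory.

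## 4 Regret analysis

The analysis passes through two quantities that depend on the learner's path:
$$V_n=\sum_{t\le n}\|\theta_t\|_{G_t}^2,\qquad W_n=\sum_{t\le n}(Y_t-Y_{t-1})^2.$$
Let $\overline{\mathrm{Reg}}_n$ be the regret with $z_t$ in place of $a_t$, and put $M_n=\max\{0,\mathrm{Reg}_n,\overline{\mathrm{Reg}}_n\}$. Write $R_n(u)=\sum'\langle z_t-u,\theta_t\rangle$ for the regret within an epoch.

**Proposition 5 (Epochwise reduction).** *With probability at least $1-\delta$, the following hold for every epoch, every round $n$ in it and every $u\in\mathbb B$. Here $\beta$ is the scale of the epoch.*

*(a) $R_n(u)\le CL\beta+\min\{1280LV_n/\beta,\ CL^2T/\beta^2\}$.*

*(b) If the epoch is audited, then $R_n(u)\le CdL\beta$.*

*(c) If a test ends the epoch at $n$, then $\beta^2\le20(dV_n+d^2N_n)+dW_n\mathbf 1\{\beta<\beta_*\}$.*

*(d) $|\mathrm{Reg}_n-\overline{\mathrm{Reg}}_n|\le\sqrt{2L(V_n+1)}+L$.*

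### 4.1 Concentration uniformly over comparators

We use the following inequality of Mayo [2026a, Proposition 7(a)], which is derived there from Pinelis [1994, Theorem 3.4].

**Contractive Bennett inequality.** *Let $\zeta_t$ be martingale differences in a Euclidean space with $\|\zeta_t\|\le\rho$, and let $\Gamma_t$ be predictable linear contractions. Put $\mathcal Z_0=0$ and $\mathcal Z_t=\Gamma_t\mathcal Z_{t-1}+\zeta_t$. Fix $\nu>0$. With probability at least $1-2e^{-L}$, every $n$ with $\sum_{t\le n}\mathbb E_t\|\zeta_t\|^2\le\nu$ satisfies $\|\mathcal Z_n\|\le\sqrt{2\nu L}+\rho L/3$.*

**Lemma 6 (Uniform noise bound).** *Fix $j$, and let $\omega_t$ be adapted vectors with $p_t\|\omega_t\|^2\le\max\{X_t,X_t'\}$ on $I_j$. With probability at least $1-2e^{-L}$, every $n\in I_j$ with $\sum'\mathbb E_t(X_t+X_t')\le10\beta^2$ satisfies*
$$\Big|{\sum}'\langle z_t-u,\omega_t-\mathbb E_t\omega_t\rangle\Big|\le11\beta\sqrt{LK_n(u)}\qquad\text{for all }u\in\mathbb B.$$

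### 4.2 Proof of Proposition 5 and Theorem 1

We repeatedly use the inequality $x\sqrt K\le\beta K/16+4x^2/\beta$.

**Step 1: Fix one confidence event.** For $x\in[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence, for adapted $x_t\in[0,1]$, Ville's inequality shows that each of
$$\sum x_t\le2\sum\mathbb E_tx_t+L,\qquad \sum\mathbb E_tx_t\le2\sum x_t+2L\tag{4}$$
holds on all prefixes with probability at least $1-e^{-L}$.

Membership of $I_j$ is predictable, so we may apply these bounds within an epoch. Apply the first to $LX_t/\beta^2$ and the second to $L(X_t+X_t')/(2\beta^2)$. With Lemma 3(c) and (3), this gives
$${\sum}'X_t\le20(dV_n+d^2N_n)+\beta^2,\qquad{\sum}'\mathbb E_t(X_t+X_t')\le10\beta^2.\tag{5}$$
Also apply Lemma 6 to $\omega_t=\hat\theta_t$ and, in audited epochs, to $\omega_t=D_t/(8\sqrt d)$. Over all $j<T$, these events fail with probability at most $6Te^{-L}$.

Finally, apply the Bennett inequality to $\zeta_t=\langle a_t-z_t,\theta_t\rangle$, with $\Gamma_t=1$, $\rho=2$ and each $\nu\in\{1,\dots,T\}$. By Lemma 3(a), this proves (d) except with probability $2Te^{-L}$. The total failure probability is at most $8Te^{-L}=\delta$. From now on we work on the intersection of these events.

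**Step 2: Reduce regret to the clipping bias.** The lower bound in Lemma 3(c) and the second bound in (5) give
$${\sum}'p_t\kappa_t\le20L.\tag{6}$$
Define $B_n(u)=\sum'\lambda_t\langle z_t-u,G_t\theta_t\rangle$. By Lemma 3(d),
$$R_n(u)={\sum}'\langle z_t-u,\hat\theta_t\rangle-{\sum}'\langle z_t-u,\hat\theta_t-\mathbb E_t\hat\theta_t\rangle-{\sum}'\mu_t\langle z_t-u,e_t\rangle+B_n(u).$$
Lemma 4(b) bounds the first sum. By Lemma 6, the second has absolute value at most $\beta K_n(u)/16+484L\beta$. By Lemma 4(a) and (6), the third has absolute value at most
$$4K_n(u){\sum}'p_t\kappa_t\le80LK_n(u)\le\beta K_n(u)/16.$$
Therefore
$$R_n(u)\le500L\beta-\tfrac38\beta K_n(u)+B_n(u).\tag{7}$$

**Step 3: Bound the losses that the probes miss.** Put $\Lambda_n=\sum'\kappa_t\|\theta_t\|_{G_t}^2$, so $\Lambda_n\le V_n$. We have $\lambda_t\le2\kappa_t$ and $\|G_t\theta_t\|\le\|\theta_t\|_{G_t}$. Lemma 4(a), Cauchy–Schwarz and (6) then give
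$$B_n(u)\le4\sqrt{K_n(u)}\,{\sum}'\kappa_t\sqrt{p_t}\,\|\theta_t\|_{G_t}\le\sqrt{320L\Lambda_nK_n(u)}\le\frac{\beta K_n(u)}{16}+\frac{1280L\Lambda_n}{\beta}.\tag{8}$$
The dimension does not appear in this bound.

We need a second bound on $\Lambda_n$. Lemma 4(a) at $u=0$ gives $1\le2p_tK_n(0)$, so (6) yields $\Lambda_n\le\sum'\kappa_t\le40LK_n(0)$. Since $R_n(0)\ge-T$ and $B_n(0)\le T$, inequality (7) gives $K_n(0)\le C(L+T/\beta)$. As $\beta\ge L$,
$$L\Lambda_n/\beta\le CL\beta+CL^2T/\beta^2.$$
Substituting (8) into (7), with each of the two bounds on $\Lambda_n$, proves (a).

**Step 4: Use the audit.** Suppose the epoch is audited. By Lemma 3(d),
$$A_n(u)-B_n(u)={\sum}'\langle z_t-u,D_t-\mathbb E_tD_t\rangle.$$
Lemma 6 therefore gives
$$|A_n(u)-B_n(u)|\le88\beta\sqrt{dLK_n(u)}\le\beta K_n(u)/16+31000\,dL\beta.\tag{9}$$
Either $n$ is the first round of the epoch, or the audit passed at $n-1$. One round changes $B_n(u)$ by at most $2$. In both cases,
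$$B_n(u)\le\tfrac3{16}\beta K_n(u)+71000\,dL\beta+2.$$
Together with (7), this proves (b).

**Step 5: Justify every restart.** If the variance test ends the epoch, then (5) gives
$$2\beta^2<20(dV_n+d^2N_n)+\beta^2+dW_n\mathbf 1\{\beta<\beta_*\}.$$
If the audit ends it, then by (9) some $u$ has $B_n(u)>\beta K_n(u)/16+9000\,dL\beta$. Comparison with (8) gives $\beta^2\le V_n$. This proves (c) and completes Proposition 5.

**Step 6: Sum over epochs.** Let $n\in I_J$. If $J\ge1$, apply (c) to epoch $J-1$. Since $V$, $N$ and $W$ are nondecreasing, every tuning satisfies
$$\sum_{j\le J}\beta_j\le2\beta_J\le C\Big(\beta_0+\sqrt{dV_n}+d\sqrt{N_n}+\min\{\sqrt{dW_n},\beta_*\}\Big).\tag{10}$$

Under the default tuning, an unaudited epoch has $LT/\beta^2\le d\beta$. By (a) and (b), every epoch therefore contributes at most $CL(\beta_j+\min\{V_n/\beta_j,d\beta_j\})$ to $\overline{\mathrm{Reg}}_n$. The minima form two geometric series, split at $\beta_j=\sqrt{V_n/d}$, and they sum to at most $4\sqrt{dV_n}$. With (d), we obtain
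$$M_n\le CL\Big(dL+\sqrt{dV_n}+d\sqrt{N_n}+\min\{\sqrt{dW_n},(LT/d)^{1/3}\}\Big).\tag{11}$$

**Step 7: Remove the dependence on the learner's path.** The first inequality of the next lemma is from Mayo [2026a, Appendix F].

**Lemma 7 (Self-bounding).** *Pathwise,*
$$V_n\le2\Delta_n+2M_n,\qquad V_n\le10Q_n+8M_n,\qquad W_n\le2+60Q_n+48M_n+12N_n.$$

*Proof.* For every vector $\theta$,
$$2\|\theta\|\big(\|\theta\|+\langle z_t,\theta\rangle\big)-\|\theta\|_{G_t}^2=p_t\|\theta\|^2+(1-p_t)\big(\|\theta\|+\langle e_t,\theta\rangle\big)^2\ge0.\tag{12}$$
Since $\|\theta_t\|\le1$ and $\sum_{t\le n}(\|\theta_t\|+\langle z_t,\theta_t\rangle)=\Delta_n+\overline{\mathrm{Reg}}_n$, the first claim follows.

Let $m=n^{-1}\sum_{t\le n}\theta_t$ and $r=\|m\|$. Let $(x_t)$ be either $(a_t)$ or $(z_t)$, and put $P_x=\sum_{t\le n}(r+\langle x_t,m\rangle)$. We claim that
$$rP_x\le2M_n+2Q_n.\tag{13}$$
This is trivial if $r=0$. Otherwise put $u=-m/r$. Then
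$$P_x=r\sum_{t\le n}(1-\langle x_t,u\rangle)\ge\frac r2\sum_{t\le n}\|x_t-u\|^2.$$
Because the vectors $\theta_t-m$ sum to zero, the regret of $(x_t)$ equals
$$P_x+\sum_{t\le n}\langle x_t-u,\theta_t-m\rangle\ge P_x-\sqrt{2P_xQ_n/r}\ge P_x/2-Q_n/r.$$
This regret is at most $M_n$, and $r\le1$, so (13) holds.

Applying (12) to $m$ gives
$$V_n\le2Q_n+2\sum_{t\le n}\|m\|_{G_t}^2\le2Q_n+4rP_z,$$
and (13) proves the second claim. For the third, write
$$Y_t+r=\langle a_t,\theta_t-m\rangle+(r+\langle a_t,m\rangle)+c_t.$$
The middle term lies in $[0,2r]$, so $\sum_{t=1}^n(Y_t+r)^2\le3Q_n+6rP_a+3N_n$. Finally, $W_n\le2r^2+4\sum_{t=1}^n(Y_t+r)^2$, and (13) completes the proof. ∎

Substituting the last two bounds of Lemma 7 into (11) gives
$$M_n\le CL\big(dL+d\sqrt{N_n}+\sqrt{dQ_n}+\sqrt{dM_n}\big).$$
Substituting the first bound gives the same inequality with $\sqrt{d\Delta_n}+(LT/d)^{1/3}$ in place of $\sqrt{dQ_n}$. In each case, use $CL\sqrt{dM_n}\le M_n/2+C^2dL^2/2$ and rearrange. This proves Theorem 1. ∎

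## 5 Matching upper and lower bounds

### 5.1 Minimax rate in the variation

**Proposition 8.** *Let $2\le d\le T$. For every learner there are deterministic sequences of each of the following kinds.*

*(a) A constant loss with exact feedback, for which $\mathbb E\,\mathrm{Reg}_T\ge d/8$.*

*(b) For each integer $n\in[d,T]$, a sequence with exact feedback and $Q_T,\Delta_T\le n$, for which $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{dn/\log T}$.*

*(c) For each $N\in(0,T]$, a constant loss with $N_T\le N$, for which $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,d\sqrt N\}/\sqrt{\log T}$.*

Combine this with Theorem 1 at $\delta=1/T$ and the bound $\mathrm{Reg}_T\le2T$. For all $Q,N\in[0,T]$, the minimax regret under the constraints $Q_T\le Q$ and $N_T\le N$ is
$$\widetilde\Theta\big(\min\{T,\ d+\sqrt{dQ}+d\sqrt N\}\big),$$
and a single learner attains it for all $Q,N$.

### 5.2 The frontier in the cancellation slack

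A learner with small regret on aligned losses seldom moves far from the best action. It therefore cannot detect a rare perpendicular perturbation.

**Proposition 9.** *With exact feedback, every learner satisfies $\mathcal R(\Delta)\ge c\min\{\Delta/Z,T/Z^2\}$ for all $\Delta\ge0$, where $Z=\mathcal R(0)$.*

*Proof of Theorem 2.* For (a), take $\beta_0=10^4LZ$ and $\beta_*=0$. Sum Proposition 5(a) over the epochs and use (10) and Proposition 5(d). Since $\sum_j1280L/\beta_j\le1/(3Z)$,
$$M_n\le CL\big(LZ+\sqrt{dV_n}\big)+\min\Big\{\frac{V_n}{3Z},\frac{CT}{Z^2}\Big\}.\tag{14}$$
Insert $V_n\le2\Delta_n+2M_n$. As $Z\ge2$, the minimum is at most $M_n/3+\min\{\Delta_n/Z,CT/Z^2\}$. The term $CL\sqrt{dM_n}$ is at most $M_n/3+C^2dL^2$. Rearranging proves (a).

For (b), Proposition 8(a) gives $\mathcal R(\Delta)\ge Z\ge d/8$. This also accounts for $\sqrt{d\Delta}$ when $\Delta<d$. For $\Delta\ge d$, use Proposition 8(b) with $n=\lfloor\Delta\rfloor$. Proposition 9 supplies the remaining term of $\Phi_Z$. ∎

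**Corollary 10.** *Assume exact feedback.*

*(a) Among learners with worst-case expected regret $\widetilde O(\sqrt{dT})$, the optimal value of $\mathcal R(0)$ is $\widetilde\Theta(d+(T/d)^{1/4})$. One learner attains both rates with high probability against adaptive adversaries.*

*(b) The least $F$ for which some learner has $\mathcal R(\Delta)=\widetilde O(F+\sqrt{d\Delta})$ for all $\Delta$ is $\widetilde\Theta(d+(T/d)^{1/3})$. Thus the additive term in Theorem 1 is optimal.*

*(c) For every $\mathsf B\ge CL\sqrt d$, some learner guarantees $\mathrm{Reg}_T\le\mathsf F+\mathsf B\sqrt{V_T}$ with probability at least $1-\delta$, where $\mathsf F=\widetilde O(d+T^{1/3}\mathsf B^{-2/3})$. In particular, $\mathsf F+\mathsf B^2=\widetilde O(d+T^{1/4})$ is achievable.*

*Proof.* (a) Take $Z=d+(T/d)^{1/4}$ in Theorem 2(a). Conversely, Theorem 2(b) gives $Z\ge d/8$, and at $\Delta=T$ it forces $T/Z^2=\widetilde O(\sqrt{dT})$.

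(b) Theorem 1 gives the upper bound. Conversely, $d/8\le Z=\widetilde O(F)$, and Proposition 9 at $\Delta=T/Z$ gives $T/Z^2=\widetilde O(F+\sqrt{dT/Z})$. Whichever term dominates, $F^3=\widetilde\Omega(T/d)$.

(c) The minimum in (14) is at most $C\sqrt{V_nT/Z^3}$. Take $Z=d+(4C^2T/\mathsf B^2)^{1/3}$. For the last claim, take $\mathsf B^2=\widetilde\Theta(d+T^{1/4})$. ∎

Mayo [2026a, Theorem 10] proves that $\mathsf F+\mathsf B^2+1=\Omega(T^{1/4})$ for any such guarantee at $\delta=1/(16T)$, and attains the exponent $1/3$. Our $z_t$ is the conditional mean action, so $V_T$ is the quantity in that theorem. Part (c) shows that his lower bound is tight in fixed dimension.

### 5.3 Unknown horizon and random losses

**Corollary 11.** *There is a learner that does not use $T$ and, with probability at least $1-\delta$, satisfies for all $n\ge1$*
$$\mathrm{Reg}_n=\widetilde O\Big(d+d\sqrt{N_n}+\min\big\{\sqrt{dQ_n},\sqrt{d\Delta_n}+(n/d)^{1/3}\big\}\Big).$$
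*Suppose also that $\theta_t=\theta+\eta_t$ for a fixed $\theta\in\mathbb B$. Given the earlier rounds, let $\eta_t$ and $c_t$ have second moments $\Sigma_t$ and $\sigma_t^2$. Then, with probability at least $1-3\delta$, for all $n\ge1$,*
$$\mathrm{Reg}_n=\widetilde O\Big(d+\sqrt{d\textstyle\sum_{t\le n}\operatorname{tr}\Sigma_t}+d\sqrt{\textstyle\sum_{t\le n}\sigma_t^2}\Big).$$

*Proof.* Restart Algorithm 1 on blocks of length $2^kd$, $k\ge0$, with confidence parameter $\delta/(2(k+1)^2)$. For $n\le d$ the regret is at most $2d$. Otherwise the first $n$ rounds meet $O(\log n)$ blocks, each of length at most $2n$. Regret is subadditive over blocks, and $Q$, $\Delta$ and $N$ are superadditive. Theorem 1 and Cauchy–Schwarz give the first claim.

For the second, note that $Q_n\le\sum_{t\le n}\|\eta_t\|^2$. Apply the first bound of (4), with $\log(1/\delta)$ in place of $L$, to $\|\eta_t\|^2/4$ and to $c_t^2$ in the filtration of completed rounds. ∎

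This removes the additive $\sqrt T$ from the random-loss bound of Mayo [2026a, Appendix F]. It also has no counterpart of the $dT^{1/3}$ term of Ezer et al. [2026].

## 6 Discussion

The audit can be afforded when the feedback changes little from round to round. Small variation ensures this (Lemma 7), so the learner can detect losses that its probes missed. Small cancellation slack does not, because aligned losses may fluctuate in magnitude and mask small perturbations. Theorem 2 measures the resulting cost.

We have not optimised constants or logarithms, and the worst-case bound of Mayo [2026a] has sharper logarithmic factors than ours. Our proofs also use the geometry of the ball in two ways. Strong convexity lets the cover control distances, and smoothness leaves room for dithers of size $\sqrt{p_t}$. We do not know whether adaptation to the variation remains free on strongly convex sets with corners.

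## AI disclosure

This paper was written by an AI system, Claude. Its proofs have not been independently refereed.

## A Moments, cover and concentration

### A.1 Proof of Lemma 3

Drop the index $t$, and put $\chi=\langle e,\theta\rangle$ and $\varrho=(1-p)/(1-q)$. We use
$$\varrho\le1-p/2,\quad\|v\|\le1,\quad|\langle e,v\rangle|\le\sqrt p,\quad\mathbb Ev=0,\quad\mathbb Evv^\top=G/d,\quad p\chi^2\le\|\theta\|_G^2.$$

(a) A probe lies in $\mathbb B$. A dither has $\|a\|^2\le(1-p/2)^2+p/2+p/16\le1$. The mean is $z$ by (1), and
$$\operatorname{Var}_t\langle a,\theta\rangle=q(1-q)\varrho^2\chi^2+\Big(\frac qd+\frac{(1-q)p}{16d}\Big)\|\theta\|_G^2\le\|\theta\|_G^2.$$

(b) On a probe, $X\le16d^2\tau^2/p=\beta^2/L$. Also $\|dv-(1-q)e\|\le2d$ gives $p\|\hat\theta\|^2\le X$, and $p\|D\|^2\le X/4$. On a dither, $p\|\hat\theta\|^2=X\le4$ and $p\|D\|^2\le64d^2(Y_t-Y_{t-1})^2$. In both cases $X'\le16d\le\beta^2/L$.

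(c) A clipped probe has probability $p\kappa/2$ and gives $X=\beta^2/L$, which proves the lower bound. For the upper bound, probes contribute at most $8d^2(\|\theta\|_G^2/d+c^2)$. Dithers contribute at most
$$p(\varrho\chi+c)^2+\frac{p^2\|\theta\|_G^2}{16d}\le3\|\theta\|_G^2+2c^2.$$
Add the two and use $d\ge2$.

(d) Let $\mathbb E'$ denote conditional expectation on a probe. Suppose $g=G^{1/2}\theta\ne0$, and put $s=\langle U,g\rangle/\|g\|$, so that $Y=\|g\|s+c$. The density of $s$ is proportional to $(1-s^2)^{(d-3)/2}$. Integration by parts gives, for Lipschitz $\phi$,
$$(d-1)\mathbb E'[s\phi(s)]=\mathbb E'[(1-s^2)\phi'(s)].$$
Take $\phi(s)=Y-\bar Y$, whose derivative is $\|g\|\mathbf 1\{|Y|>\tau\}$ almost everywhere. By rotational symmetry about $g$,
$$d\,\mathbb E'[(Y-\bar Y)U]=\lambda g,\qquad\lambda=\frac d{d-1}\mathbb E'\big[(1-s^2)\mathbf 1\{|Y|>\tau\}\big]\le\min\{1,2\kappa\}.$$
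If $g=0$, the first identity holds with $\lambda=0$.

Since $d\,\mathbb E'[Yv]=G\theta$, we get $d\,\mathbb E'[\bar Yv]=(1-\lambda)G\theta$. Put $\mu=(1-q)\mathbb E'[Y-\bar Y]$, so $|\mu|\le2\kappa$. Using $\mathbb E'Y=c$,
$$\mathbb E_t\hat\theta=(1-q)(\varrho\chi+c)e+(1-\lambda)G\theta-(1-q)ce+\mu e=\theta-\lambda G\theta+\mu e.$$
Finally, $Y_{t-1}$ is predictable, so dithers contribute $G\theta$ to $\mathbb E_tD$. Probes contribute $-(1-\lambda)G\theta$. ∎

### A.2 Proof of Lemma 4

(a) The cover starts at $1$, and each contraction adds the function $\|w\|-\langle w,u\rangle$, which is nonnegative on $\mathbb B$. If there is no contraction, the cover already dominates this function, since their difference has minimum $\alpha-\|w\|-\|b-w\|\ge0$ on $\mathbb B$. In both cases $(\|y_t\|-\langle y_t,u\rangle)/\beta\le K_t(u)$. Hence
$$\frac{1-\langle u,z_t\rangle}{p_t}=1+\frac{\|y_t\|-\langle y_t,u\rangle}\beta\le2K_t(u).$$
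The second inequality follows from $\|z_t-u\|^2\le2(1-\langle u,z_t\rangle)$. The third follows from $|r-s|\le1-rs$ for $r,s\in[-1,1]$, applied to $r=1-p_t$ and $s=\langle u,e_t\rangle$.

(b) *Size of the state.* Put $r=1+\|S\|/\beta$. Halving $S$ does not increase $r$. After the contraction test, Lemma 3(b) gives $\|\hat\theta_t\|\le\beta/\sqrt{p_t}=\beta\sqrt r$. So $\sqrt r$ grows by at most $1/2$ per round, and $r\le(1+T/2)^2\le T^2$ throughout. Consequently $\alpha\le T^3$.

*Number of contractions.* We follow the doubling argument of Mayo [2026a]. The quantity $\alpha^2-\|b\|^2$ starts at $1$, and a contraction increases it by $2(\alpha\|w\|-\langle b,w\rangle)$. This increase exceeds $\alpha^2-\|b\|^2$. If $\|w\|\le\alpha$, this follows by squaring the test. If $\|w\|>\alpha$, the increase exceeds $2\alpha(\alpha-\|b\|)\ge\alpha^2-\|b\|^2$. An epoch therefore has at most $\log_2T^6\le9L$ contractions.

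*Potential argument.* The function $\Psi(y)=\|y\|-\beta\log(1+\|y\|/\beta)$ is convex, with $\nabla\Psi(y)=y/(\beta+\|y\|)$. For all $y,h$,
$$\nabla\Psi(y+h)-\nabla\Psi(y)=\frac{h+(\|y\|-\|y+h\|)\nabla\Psi(y+h)}{\beta+\|y\|},$$
which has norm at most $2\|h\|/(\beta+\|y\|)$. Integrating gives
$$\Psi(y_t+h)\le\Psi(y_t)+\langle z_t,h\rangle+p_t\|h\|^2/\beta\qquad\text{for all }h.$$

Let $S_t$ be the state after round $t$, and let $\epsilon_t\in\{0,1\}$ indicate a contraction. On the first round of the epoch, read $S_{t-1}=0$ and $K_{t-1}=1$. Then $y_t=S_{t-1}-\epsilon_ty_t$, and convexity gives $\Psi(y_t)\le\Psi(S_{t-1})-\epsilon_t\langle z_t,y_t\rangle$. Telescoping,
$$\Psi(S_n)\le-{\sum}'\langle z_t,\hat\theta_t+\epsilon_ty_t\rangle+{\sum}'X_t/\beta.$$
Also $\Psi(S_n)\ge\langle u,S_n\rangle-2L\beta$ and $S_n=-\sum'(\hat\theta_t+\epsilon_ty_t)$. With (3), it follows that
$${\sum}'\langle z_t-u,\hat\theta_t\rangle\le2L\beta+3\beta+{\sum}'\epsilon_t\langle u-z_t,y_t\rangle.$$
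On a contraction round,
$$\langle u-z_t,y_t\rangle=p_t\|y_t\|-(\|y_t\|-\langle y_t,u\rangle)\le\beta-\tfrac\beta2\big(K_t(u)-K_{t-1}(u)\big).$$
These terms sum to at most $9L\beta-\frac\beta2(K_n(u)-1)$. Since $L>2$, this proves (b). ∎

### A.3 Proof of Lemma 6

Associate with an affine function $\alpha-\langle b,u\rangle$ the matrix
$$\begin{pmatrix}\alpha I&-b\\-b^\top&\alpha\end{pmatrix}.$$
Its least eigenvalue is $\alpha-\|b\|$, so it is positive semidefinite exactly when the function is nonnegative on $\mathbb B$. Let $H_t$ be the matrix of $K_t$. Set it to the identity before the epoch and hold it fixed afterwards. By Lemma 4(a), $H_t$ is positive definite and nondecreasing, and it is predictable.

The same lemma shows that $2p_tH_t$ dominates the matrix of $1-\langle z_t,u\rangle$. Hence, for $(x,s)\in\mathbb R^d\times\mathbb R$,
$$2p_t\|(x,s)\|_{H_t}^2\ge\|x\|^2-2s\langle x,z_t\rangle+s^2\ge\|sz_t-x\|^2.$$
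Put $\xi_t=\omega_t-\mathbb E_t\omega_t$ and $\bar\xi_t=(-\xi_t,\langle z_t,\xi_t\rangle)$ on $I_j$, and put $\bar\xi_t=0$ elsewhere. Since $\langle\bar\xi_t,(x,s)\rangle=\langle sz_t-x,\xi_t\rangle$, duality gives $\|\bar\xi_t\|_{H_t^{-1}}^2\le2p_t\|\xi_t\|^2$.

The process $\mathcal Z_t=H_t^{-1/2}\sum_{s\le t}\bar\xi_s$ satisfies the recursion of Section 4.1, with contractions $\Gamma_t=H_t^{-1/2}H_{t-1}^{1/2}$ and increments $\zeta_t=H_t^{-1/2}\bar\xi_t$. The hypothesis on $\omega_t$ gives
$$\|\zeta_t\|\le2\sqrt2\,\beta/\sqrt L,\qquad\mathbb E_t\|\zeta_t\|^2\le2\,\mathbb E_t(X_t+X_t').$$
Apply the Bennett inequality with $\nu=20\beta^2$. Since $\|(u,1)\|_{H_n}^2\le2K_n(u)$ for $u\in\mathbb B$,
$$\Big|{\sum}'\langle z_t-u,\xi_t\rangle\Big|\le\sqrt{2K_n(u)}\,\|\mathcal Z_n\|\le\big(\sqrt{80}+\tfrac43\big)\beta\sqrt{LK_n(u)}.$$
The constant is less than $11$. ∎

## B Proofs of the lower bounds

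### B.1 Proof of Proposition 8

These are standard Bayesian arguments; compare Rusmevichientong and Tsitsiklis [2010], Shamir [2015] and Jacobsen et al. [2026].

(a) Let $\theta_t=m$ for all $t$, where $m$ is uniform on the sphere. Let $\Pi_t$ project onto the span of $a_1,\dots,a_t$. The first $t$ observations determine $\Pi_tm$ and leave the remainder rotation invariant in the orthogonal complement. So round $t\le d$ reveals, in expectation, at most a fraction $1/(d-t+1)$ of the remaining squared norm. By induction, $\mathbb E\|\Pi_tm\|^2\le t/d$.

The regret on round $t$ is $1+\langle a_t,m\rangle\ge0$, and its mean is at least $1-\sqrt{(t-1)/d}$. Each of the first $\lceil d/4\rceil$ rounds therefore contributes at least $1/2$.

(b, c) Fix $\sigma>0$ and $n\in[d,T]$. Draw $m\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=\sigma^2d/n$. Consider two experiments of length $n$, with independent standard Gaussians $g_t\in\mathbb R^d$ and $g_t'\in\mathbb R$:
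$$\text{(i)}\ \ \theta_t=m+\sigma g_t,\ \ c_t=0;\qquad\text{(ii)}\ \ \theta_t=m,\ \ c_t=\sigma g_t'.$$
Extend the learner arbitrarily to feedback that it does not expect.

In both experiments, $Y_t-\langle a_t,m\rangle$ is conditionally a centred Gaussian with known variance at least $\sigma^2\|a_t\|^2$. The posterior precision of $m$ therefore has trace at most $d/\varsigma^2+n/\sigma^2=2d/\varsigma^2$. Its inverse has trace at least $d\varsigma^2/2$, so the posterior mean has expected squared norm at most $d\varsigma^2/2$. It follows that $\mathbb E\langle a_t,\theta_t\rangle\ge-\varsigma\sqrt{d/2}$.

On the other hand, Jensen's inequality gives
$$\mathbb E\Big\|\sum_{t\le n}\theta_t\Big\|\ge n\,\mathbb E\|m\|\ge n\,\mathbb E\|m\|_1/\sqrt d=n\varsigma\sqrt{2d/\pi}.$$
Thus $\mathbb E\,\mathrm{Reg}_n\ge0.09\,\sigma d\sqrt n$.

Let $E$ be a set of sequences with $\mathbb P(E^c)\le10^{-4}/T$. We have $\mathrm{Reg}_n\le2\sum_t\|\theta_t\|$ and $\mathbb E\|\theta_t\|^2\le2d\sigma^2\le d^2\sigma^2$. By Cauchy–Schwarz, $E^c$ contributes at most $0.02\,\sigma d\sqrt n$ to the expected regret. Some sequence in $E$ therefore has expected regret at least $0.07\,\sigma d\sqrt n$.

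For (b), use (i) with $\sigma^2=1/(100d\log T)$. Let $E$ require every coordinate of every $\theta_t$ to have magnitude at most $d^{-1/2}$. Gaussian tail bounds give $\mathbb P(E^c)\le2T^{-23}$. Pad the sequence with zero losses up to round $T$, so that $Q_T,\Delta_T\le n$.

For (c), replace $N$ by $\min\{N,T^2/d^2\}$. Use (ii) with $n=T$ and $\sigma^2=N/(100T\log T)$, so that $\varsigma^2\le1/(100d\log T)$. Let $E$ require $|m_i|\le d^{-1/2}$ and $|c_t|\le\sqrt{N/T}$ for all $i,t$. Then $\mathbb P(E^c)\le4T^{-49}$, and $N_T\le N$ on $E$. ∎

### B.2 Proof of Proposition 9

We use the random radii and the one-round comparison of Mayo [2026a, Appendix G]. We replace his hidden interval by independent rare perturbations of adjustable size.

By Proposition 8(a), $\mathcal R(\Delta)\ge Z\ge1/4$. Put
$$\varepsilon=\frac1{16000Z},\qquad\gamma^2=\frac14\min\Big\{1,\frac{\Delta}{\varepsilon T}\Big\}.$$
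Let $g(x)=\sqrt8\sin(4\pi(x-\frac14))$ on $[\frac14,\frac12]$, and let $g=0$ elsewhere. Then $\int g^2=1$ and $\int(g')^2=16\pi^2$. Draw $r_t$ from the density $g^2$ and $J_t\sim\mathrm{Bernoulli}(\varepsilon)$, all independently. For orthonormal $e,f$ and $s\in\{0,\pm1\}$, let $P_s$ be the law of the learner's transcript under
$$\theta_t=-r_te-s\gamma J_tf.$$

**Step 1: Bound the information in one round.** Fix an action $a$, and put $x=\langle a,e\rangle$ and $x'=\langle a,f\rangle$. Let $P$ and $P'$ be the feedback laws given $J_t=0$ and $J_t=1$, and write $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

If $x\le1/2$, then $h^2\le2\le4(1-x)$. If $x>1/2$, rescaling by $x$ turns the two laws into translates of the density $g^2$. Therefore
$$h^2\le\frac{\gamma^2x'^2}{x^2}\int(g')^2\le4\pi^2\,\frac{1-x^2}{x^2}\le240(1-x).$$
Convexity of relative entropy and the bound $\mathrm{KL}\le\chi^2$ now give
$$\mathrm{KL}\big(P\,\|\,(1-\varepsilon)P+\varepsilon P'\big)\le2\varepsilon\,\mathrm{KL}\Big(P\,\Big\|\,\frac{P+P'}2\Big)\le\varepsilon\int\frac{(dP-dP')^2}{dP+dP'}\le2\varepsilon h^2\le480\varepsilon(1-x).$$

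**Step 2: Bound the information in the transcript.** For $s=0$ the losses are aligned, and the regret is $\sum_tr_t(1-\langle a_t,e\rangle)$. Hence $\mathbb E_0\sum_t(1-\langle a_t,e\rangle)\le4Z$. The chain rule gives $\mathrm{KL}(P_0\|P_{\pm1})\le1920\varepsilon Z<1/8$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_1,P_{-1})\le1/2$.

**Step 3: Convert a wrong sign into regret.** For $s=\pm1$, put $m_s=\frac38e+s\varepsilon\gamma f=-\mathbb E_s\theta_t$. Since $\theta_t$ is independent of $a_t$, Jensen's inequality gives
$$\mathbb E_s\mathrm{Reg}_T\ge\sum_t\mathbb E_s\big[\|m_s\|-\langle a_t,m_s\rangle\big].$$
Each bracket is nonnegative. When $s\langle a_t,f\rangle\le0$, it is at least $\|m_s\|-\frac38\ge\varepsilon^2\gamma^2$. By Step 2, the probabilities of these two events, under their respective signs, sum to at least $1/2$. So for some sign $s$,
$$\mathbb E_s\mathrm{Reg}_T\ge\tfrac14T\varepsilon^2\gamma^2=\tfrac1{16}\min\{\varepsilon^2T,\varepsilon\Delta\}.$$

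**Step 4: Enforce the slack constraint.** We have $\Delta_T\le\sum_t(\|\theta_t\|-r_t)\le2\gamma^2\sum_tJ_t$. This is at most $\Delta$ unless $\sum_tJ_t>2\varepsilon T$, which has probability at most $e^{-\varepsilon T/3}$. Thus
$$\mathbb E_s\mathrm{Reg}_T\le\mathcal R(\Delta)+2Te^{-\varepsilon T/3}.$$
If $\varepsilon^2T\ge1$, the last term is at most $2Te^{-\sqrt T/3}<10$, and so
$$\tfrac1{16}\min\{\varepsilon^2T,\varepsilon\Delta\}\le\mathcal R(\Delta)+10\le41\,\mathcal R(\Delta).$$
If $\varepsilon^2T<1$, this inequality holds trivially. Substituting the value of $\varepsilon$ proves the proposition. ∎
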